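\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A characterization of the Kronecker-structured block linear systems that admit a robust splitting iteration with positive definite solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.} We study block systems with matrix $\sum_j S_j\otimes A_j$, where the $S_j$ are fixed complex matrices with nonsingular sum and the $A_j$ are arbitrary real symmetric positive definite matrices. A method may multiply by the $A_j$ and solve with nonnegative combinations of the $A_j$ and the identity. We prove that a method with bounded work per step and convergence factor bounded away from one, uniformly in the $A_j$, exists if and only if every irreducible block of $(S_j)$ satisfies a linear matrix inequality and a condition on its row spaces. In that case a fixed block triangular splitting is such a method. Otherwise, for matrices with spectra in $[1,\kappa]$, every method needs $\Omega(\kappa^{1/4})$ products and solves in the worst case, even with tuned parameters and Krylov acceleration. The exponent $1/4$ is attained by the block structure of distributed optimal control with a weighted observation. If the $S_j$ are Hermitian positive semidefinite, the worst-case cost is either bounded or of the same order $\sqrt{\kappa}$ as without preconditioning.\\[-3mm]

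\noindent\hrulefill

\section{Introduction}\label{Sec1}

Finite element discretization of the distributed control problem for the heat equation, with a time-harmonic target of frequency $\omega$ and a regularization parameter $\nu>0$, leads to
\begin{equation}\label{control}
\begin{pmatrix} M & \sqrt{\nu}(K-i\omega M)\\ \sqrt{\nu}(K+i\omega M) & -M\end{pmatrix}
\begin{pmatrix} y\\ q\end{pmatrix}=\begin{pmatrix} My_d\\ 0\end{pmatrix}.
\end{equation}
The mass matrix $M$ and the stiffness matrix $K$ are real symmetric positive definite (SPD). Krendl, Simoncini and Zulehner \cite{KSZ} gave a block diagonal preconditioner for \eqref{control} whose spectral bounds do not depend on $M$, $K$, $\nu$ or $\omega$. Alternating splitting iterations were proposed by Zheng, Zhang and Zhu \cite{ZZZ} and by Salkuyeh \cite{Sal}.

Salkuyeh and Pourbagher \cite{SP} observed, in a different scaling, that the matrix in \eqref{control} is $S_1\otimes A_1+S_2\otimes A_2$ with $A_1=\sqrt{\theta}M$, $A_2=\sqrt{\nu}K$, $\theta=1+\nu\omega^2$ and
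\[
S_1=\frac1{\sqrt\theta}\begin{pmatrix}1&-i\omega\sqrt\nu\\ i\omega\sqrt\nu&-1\end{pmatrix},\qquad
S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
These two matrices are anticommuting Hermitian involutions. Multiplying the system by each of them in turn gives the block alternating splitting iteration (BASI)
\[
\left\{\begin{array}{l}
\big(I\otimes(\alpha I+A_1)\big)x^{(k+\frac12)}=(\alpha I-S_1S_2\otimes A_2)x^{(k)}+(S_1\otimes I)b,\\[1mm]
\big(I\otimes(\alpha I+A_2)\big)x^{(k+1)}=(\alpha I-S_2S_1\otimes A_1)x^{(k+\frac12)}+(S_2\otimes I)b,
\end{array}\right.
\]
where $b$ is the right-hand side. They proved that it converges for every $\alpha>0$.

These methods follow a common plan. Small constant matrices are used to reduce the block system to real SPD subsystems, and the analysis uses only the definiteness of the large matrices. The same plan gives bounds that are independent of the mesh and of all parameters in \cite{BBC,KL,PW}. For other block systems, notably control problems with limited observation, robust preconditioners have been built from different ingredients \cite{MNN}. This raises the question of exactly which systems the plan can handle.

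To make the question precise, fix a tuple $S=(S_1,\dots,S_r)$ in $\CC^{p\times p}$ and consider
\begin{equation}\label{main}
\bA x\equiv\Big(\sum_{j=1}^r S_j\otimes A_j\Big)x=b,
\end{equation}
where $A_1,\dots,A_r$ are arbitrary SPD matrices of an arbitrary order $m$. We always assume that $S_1+\dots+S_r$ is nonsingular, since otherwise \eqref{main} is singular for $A_j=I$.

An \emph{operation} on $v\in\CC^m$ is a product $A_jv$ or a solve
\begin{equation}\label{solve}
(c_0I+c_1A_1+\dots+c_rA_r)^{-1}v,\qquad c_0,\dots,c_r\ge0\ \text{ not all zero}.
\end{equation}
A \emph{procedure of length $n$} starts from the $p$ blocks of a vector $b$ and performs at most $n$ operations, each on a linear combination of the vectors already available. It returns $p$ linear combinations of these vectors, which form a vector $\bB b$. We identify the procedure with the matrix $\bB$.

The scalars in a procedure are unrestricted, apart from the signs in \eqref{solve}. They may change from one operation to the next and may be tuned to the $A_j$. Any number of BASI steps started from zero is a procedure. So is any run of a preconditioned Krylov method built from these operations, once the scalars computed in that run are frozen. We call $S$ \emph{robustly solvable} if there are $n$ and $q<1$ such that, for all SPD matrices $A_j$ of every order, some procedure of length $n$ satisfies $\rho(I-\bB\bA)\le q$.

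We use the following notation. The spectral radius is $\rho(\cdot)$, the Euclidean and spectral norms are $\|\cdot\|$, and $\He(X)=(X+X^H)/2$. The symbol $\preceq$ is the order of Hermitian matrices. The letters $c$ and $C$ denote positive constants that depend only on $S$, unless stated otherwise. We write $\cU_j$ for the range of $S_j^H$, $R_j$ for the orthogonal projector onto $\cU_j$, and $Q_j=I-R_j$. Thus $S_jQ_j=0$ and $\sum_j\cU_j=\CC^p$.

The tuple $S$ is \emph{reducible} if $\dim\sum_jS_j\mathcal W\le\dim\mathcal W$ for some subspace $\mathcal W$ with $0<\dim\mathcal W<p$. In that case there are nonsingular $U,V$ for which all $US_jV$ are block upper triangular with square diagonal blocks. By repeating this we may assume that every tuple of diagonal blocks is irreducible. These tuples again have nonsingular sums, and we call them the \emph{irreducible blocks} of $S$. Any one such decomposition may be used below.

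In this paper we prove that $S$ is robustly solvable if and only if each of its irreducible blocks, again written as $(S_j)$, satisfies the following two conditions.
\begin{itemize}
\item[(A)] There is a matrix $D$ with $\He(DS_j)\succeq S_j^HS_j$ for all $j$.
\item[(B)] There is one basis such that each $\cU_j$ is spanned by a subset of it.
\end{itemize}
If a condition fails, then $\Omega(\kappa^{1/4})$ operations are needed in the worst case over $I\preceq A_j\preceq\kappa I$ (Theorem~\ref{Tmain}). The exponent cannot be raised (Theorem~\ref{Tweight}).

Sufficiency follows from a coercivity argument of a familiar kind \cite{MW,Zul}. The new results are the necessity and the gap. The closest structural result known to us is that of Vol\v{c}i\v{c} \cite{Vol}, who used block triangular forms and semidefinite duality to characterize the pencils that are nonsingular on matrix half-planes. That result concerns invertibility and not the cost of inversion. The lower bounds in \cite{Nem,DEM} count matrix-vector products and do not allow the solves \eqref{solve}. A distributivity condition related to (B), imposed on the kernels of the large matrices, appears as a sufficient condition in Bhattacharjee's analysis of subspace correction \cite{Bha}.

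\section{The block triangular splitting method}\label{Sec2}

We first turn (A) and (B) into a normal form.

\begin{lemma}\label{Lform}
Let $S$ satisfy {\rm(A)}. Then $D$ is nonsingular and, for some $\mu>0$,
\begin{equation}\label{sector}
DS_j=R_j\,DS_j\,R_j,\qquad \He(DS_j)\succeq\mu R_j\qquad(1\le j\le r).
\end{equation}
If $S$ also satisfies {\rm(B)}, then there are nonsingular $U,V$, diagonal matrices $E_j$ with entries $0$ and $1$, and a possibly different $\mu>0$, such that the matrices $T_j=US_jV$ satisfy
\begin{equation}\label{definite}
T_j=E_jT_jE_j,\qquad \He(T_j)\succeq\mu E_j,\qquad \sum_jE_j\succeq I.
\end{equation}
\end{lemma}
\begin{proof}
Summing (A) gives $\He(D\sum_jS_j)\succeq\sum_jS_j^HS_j\succ0$, so $D$ is nonsingular. If $S_jw=0$, then $w^H\He(DS_j)w=0$. Hence $\He(DS_j)w=0$, and so $(DS_j)^Hw=0$. This is the equality in \eqref{sector}. The inequality holds because $S_j^HS_j$ is positive definite on $\cU_j$.

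Let the columns of $G$ be the basis in (B), and put $U=G^{-1}D$ and $V=G^{-H}$. The space $G^{-1}\cU_j$ is a coordinate subspace; let $E_j$ be its orthogonal projector. This space contains the ranges of $T_j$ and $T_j^H$, and $G^{-1}R_jG^{-H}$ is positive definite on it. Finally, these spaces together span $\CC^p$.
\end{proof}

Suppose that all irreducible blocks of $S$ satisfy (A) and (B). Applying Lemma~\ref{Lform} to each of them, we obtain nonsingular $U,V$ with
\begin{equation}\label{form}
US_jV=T_j+\Gamma_j,
\end{equation}
where the $T_j$ are block diagonal and satisfy \eqref{definite}, and the $\Gamma_j$ are strictly block upper triangular for the same partition. For $\alpha>0$ this gives the splitting
\[
(U\otimes I)\bA(V\otimes I)=\mathbf F_\alpha-\mathbf C_\alpha,\quad
\mathbf F_\alpha=\sum_j(\alpha E_j+\Gamma_j)\otimes A_j,\quad
\mathbf C_\alpha=\sum_j(\alpha E_j-T_j)\otimes A_j .
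\]

\medskip
\noindent\textbf{The block triangular splitting (BTS) method.} {\it Given $z^{(0)}\in\CC^{pm}$, compute
\[
\mathbf F_\alpha z^{(k+1)}=\mathbf C_\alpha z^{(k)}+(U\otimes I)b,\qquad x^{(k+1)}=(V\otimes I)z^{(k+1)},\qquad k=0,1,2,\dots
\]}

The $l$th diagonal block of order $m$ in $\mathbf F_\alpha$ is $\alpha\sum_j(E_j)_{ll}A_j$, which is SPD. Back substitution therefore takes $p$ solves and at most $rp$ products. The induced preconditioner $\bB_\alpha=(V\otimes I)\mathbf F_\alpha^{-1}(U\otimes I)$ is a procedure of length $(r+1)p$ whose scalars do not depend on the $A_j$.

\begin{theorem}\label{Tupper}
Let $S$ have the form \eqref{form}, and let $\gamma=\max_j\|T_j\|$. For all SPD matrices $A_j$ and all $\alpha>\gamma^2/(2\mu)$,
\[
\rho(I-\bB_\alpha\bA)\le q_\alpha=\Big(1-\frac{2\mu}{\alpha}+\frac{\gamma^2}{\alpha^2}\Big)^{1/2}<1 .
\]
The choice $\alpha=\gamma^2/\mu$ gives $q_\alpha=\sqrt{1-\mu^2/\gamma^2}$.
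\end{theorem}
\begin{proof}
Put $\bP=\sum_jE_j\otimes A_j\succ0$ and $G_j=E_j-T_j/\alpha$. The matrix $I-\bB_\alpha\bA$ is similar to $\mathbf F_\alpha^{-1}\mathbf C_\alpha$, which is block upper triangular with block diagonal part $\bP^{-1}\sum_jG_j\otimes A_j$. By \eqref{definite}, $G_j=E_jG_jE_j$ and $G_j^HG_j\preceq q_\alpha^2E_j$. Hence, for all vectors $x,y$,
\[
\Big|y^H\Big(\sum_jG_j\otimes A_j\Big)x\Big|
\le q_\alpha\sum_j\|(E_j\otimes A_j^{1/2})y\|\,\|(E_j\otimes A_j^{1/2})x\|
\le q_\alpha\|\bP^{1/2}y\|\,\|\bP^{1/2}x\| .
\]
So the block diagonal part has spectral radius at most $q_\alpha$.
\end{proof}

The Euclidean residual also decreases quickly. It is propagated, up to the factor $U\otimes I$, by $\mathbf C_\alpha\mathbf F_\alpha^{-1}$. If $I\preceq A_j\preceq\kappa I$, then $\bP^{-1/2}\mathbf C_\alpha\mathbf F_\alpha^{-1}\bP^{1/2}$ is a block diagonal matrix of norm at most $q_\alpha$ plus a strictly block triangular matrix of norm $O(\kappa^p)$. A nonzero term in the expansion of a power of this sum has fewer than $p$ factors of the second kind. Thus $O(\log(\kappa/\varepsilon))$ steps reduce the residual by a factor $\varepsilon\le1/2$.

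\section{A lower bound for arbitrary preconditioners}\label{Sec3}

The obstruction to robustness is a family of positive definite data for which the block system has a nearby complex singularity, while none of the permitted solves has one.

A \emph{$(\kappa,\eta)$-critical family} of order $s$ for $S$ consists of polynomials $X_1(t),\dots,X_r(t)$ of degree at most two, with Hermitian coefficients in $\CC^{s\times s}$, such that
\begin{itemize}
\item[(F1)] $I\preceq X_j(t)\preceq\kappa I$ for $-1\le t\le1$;
\item[(F2)] $c_0I+\sum_jc_jX_j(t)$ is nonsingular for all complex $|t|\le2$ and all $c_0,\dots,c_r$ as in \eqref{solve};
\item[(F3)] $\sum_jS_j\otimes X_j(t_0)^T$ is singular for some complex $t_0$ with $|t_0|\le\eta$.
\end{itemize}

We say that a scalar or matrix function has \emph{type $d$} if it is a polynomial of degree at most $d$ divided by a scalar polynomial of degree at most $d$ without zeros in $|t|\le2$. The next lemma is a discrete form of the Bernstein--Walsh inequality \cite{Wal}.

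\begin{lemma}\label{Lrat}
Let $d\ge1$, $L=40d$, and $t_l=\cos\frac{(2l-1)\pi}{2L}$ for $1\le l\le L$. If a scalar function $h$ has type $d$ and $|t_0|\le1/(6d)$, then $|h(t_0)|\le4\max_l|h(t_l)|$.
\end{lemma}
\begin{proof}
Put $\tau=1/(6d)$ and $h_*=\max_{[-1,1]}|h|$. The function $h((\zeta+\zeta^{-1})/2)$ has at most $d$ poles $a$ in the unit disc, counted with multiplicity, and all satisfy $|a|<1/2$. For $1-\tau\le|\zeta|\le1$,
\[
\Big|\frac{\zeta-a}{1-\bar a\zeta}\Big|\ge\frac{|\zeta|-1/2}{1-|\zeta|/2}\ge1-3\tau=1-\frac1{2d}.
\]
The product of these factors over the poles therefore has modulus at least $1/2$ there. Multiplying by this product and applying the maximum principle, we get
\begin{equation}\label{strip}
|h(\cos\varphi)|\le2h_*\qquad\text{for }|\operatorname{Im}\varphi|\le\tau .
\end{equation}
By Cauchy's estimate, the derivative of $h(\cos\varphi)$ is at most $12dh_*$ in modulus for real $\varphi$. Every $\varphi\in[0,\pi]$ is within $\pi/(80d)$ of an angle $(2l-1)\pi/(2L)$, and $12\pi/80<1/2$. Hence $h_*\le2\max_l|h(t_l)|$. The image of the strip in \eqref{strip} under the cosine is a filled ellipse with semi-minor axis $\sinh\tau\ge\tau$, so it contains $t_0$.
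\end{proof}

\begin{theorem}\label{Tlower}
Let $S$ have a $(\kappa,\eta)$-critical family of order $s$, with $0<\eta\le1/6$. There are real symmetric matrices $I\preceq A_j\preceq\kappa I$ and a vector $b\ne0$ such that every procedure $\bB$ of length $n\ge1$ satisfies
\[
\rho(I-\bB\bA)\ge1-C_0n\eta,\qquad\text{and}\qquad
\|b-\bA\bB b\|\ge10^{-2}\|b\|\quad\text{if }C_0n\eta\le1 .
\]
The constant $C_0$ depends only on $p$ and $s$.
\end{theorem}
\begin{proof}
Define
\[
A_j(t)=\Omega\,\diag\big(X_j(t),X_j(t)^T\big)\,\Omega^H,\qquad
\Omega=\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix}.
\]
These polynomials have real symmetric coefficients and satisfy (F1) and (F2). The matrix $\bA(t)=\sum_jS_j\otimes A_j(t)$ has order $N=2ps$ and is singular at $t_0$. Let $d=\lfloor1/(6\eta)\rfloor\ge1/(12\eta)$, take the nodes of Lemma~\ref{Lrat}, and set
\[
A_j=\diag\big(A_j(t_1),\dots,A_j(t_L)\big).
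\]
Put $\vartheta=(5/4)^{1/N}-1$ and $C_0=144sN\log(1/\vartheta)\ge144sN$. There is nothing to prove unless $C_0n\eta\le1$. We assume this, so that $d\ge12sNn$.

Given a procedure $\bB$, let $\bB(t)$ be the procedure with the same scalars, run with the matrices $A_j(t)$. After a permutation, $\bA$ and $\bB$ are the direct sums of the $\bA(t_l)$ and of the $\bB(t_l)$. Keep all vectors of the procedure over a common denominator. By Cramer's rule and (F2), one operation raises their type by at most $4s$. Thus $\bB(t)$ has type $4sn$, and both $\mathbf G(t)=I-\bB(t)\bA(t)$ and $I-\bA(t)\bB(t)$ have type $6sn$.

For the first claim let $k=\lfloor d/(6sNn)\rfloor\ge1/(144sNn\eta)$ and
\[
h(t)=1-\det\big(I-\mathbf G(t)^k\big).
\]
This function has type $d$. Since $\mathbf G(t_0)$ has the eigenvalue $1$, we have $h(t_0)=1$. With $\rho=\rho(I-\bB\bA)$ we also have $|h(t_l)|\le(1+\rho^k)^N-1$ for every $l$. Lemma~\ref{Lrat} gives $\rho^k\ge\vartheta$, and so
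\[
\rho\ge\vartheta^{1/k}\ge1-k^{-1}\log(1/\vartheta)\ge1-C_0n\eta .
\]

For the second claim let $e=\lfloor d/4\rfloor$, and define the polynomial $f$ of degree $2e$ by $f(\sin\varphi)=\sum_{a=0}^e\cos2a\varphi$. Discrete orthogonality of the cosines gives
\[
\sum_lf(t_l)^2=L(1+e/2)\le160(e+1)^2 .
\]
We can write $t_0=\sin\varphi_0$ with $|\varphi_0|\le\pi/(12d)$. Then $|2a\varphi_0|\le\pi/24$ for $a\le e$, so $|f(t_0)|\ge0.9(e+1)$.

Choose a unit vector $y_0$ with $y_0^H\bA(t_0)=0$, and let $b$ have the component $f(t_l)y_0$ in the $l$th summand. This vector does not depend on the procedure. The function
\[
h(t)=f(t)\,y_0^H\big(I-\bA(t)\bB(t)\big)y_0
\]
has type $2e+6sn\le d$, and $h(t_0)=f(t_0)$. By Lemma~\ref{Lrat},
\[
\|b-\bA\bB b\|\ge\max_l|h(t_l)|\ge\frac{0.9(e+1)}4\ge\frac{0.9}{4\sqrt{160}}\|b\|\ge10^{-2}\|b\| .\qedhere
\]
\end{proof}

\section{Necessity of the two conditions}\label{Sec4}

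We now construct a critical family from the failure of either condition. For (A) we separate convex sets twice and combine the results on three scales.

\begin{lemma}\label{LA}
If $S$ is irreducible and violates {\rm(A)}, then for all large $\kappa$ it has a $(\kappa,C\kappa^{-1/4})$-critical family of order $p$.
\end{lemma}
\begin{proof}
\emph{Step 1.} There are matrices $Z_j=R_jZ_jR_j\succeq0$, not all zero, and $Y_j=R_jY_jQ_j$ with
\begin{equation}\label{ZY}
\sum_jS_j(Z_j+Y_j)=0 .
\end{equation}
Suppose not. Then the compact convex set of all sums $\sum_jS_jZ_j$ with $\sum_j\tr Z_j=1$ is disjoint from the linear space of all sums $\sum_jS_jY_j$. Hence some functional $X\mapsto\operatorname{Re}\tr(DX)$ is positive on the first set and zero on the second. The second property gives $Q_jDS_jR_j=0$, so $DS_j=R_jDS_jR_j$. The first says that $\He(DS_j)$ is positive definite on $\cU_j$. A large multiple of $D$ then satisfies (A), a contradiction.

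\emph{Step 2.} Let $N_j$ be the orthogonal projector onto $\cU_j\cap\ker Z_j$. There are matrices $W_j$ such that $N_jW_jN_j$ is Hermitian and positive definite on the range of $N_j$, and
\begin{equation}\label{W}
\sum_jS_jW_j=0 .
\end{equation}
Suppose not. The sums $\sum_jS_jW_j$ over all such $W_j$ then form a convex set that omits $0$. So there is $D\ne0$ with $\operatorname{Re}\tr(D\sum_jS_jW_j)\ge0$ on this set. The part $W_j-N_jW_jN_j$ is arbitrary, and therefore
\[
DS_j=N_j\,DS_j\,N_j,\qquad\He(DS_j)\succeq0 .
\]
If $D^Hw=0$, then $w^H\He(DS_j)w=0$. Hence $\He(DS_j)w=0$, and so $DS_jw=0$. Thus every $S_j$ maps $\ker D^H$ into $\ker D$. These two spaces have the same dimension, which is less than $p$, and irreducibility forces $D$ to be nonsingular. Now $N_jZ_j=0$ gives $S_jZ_j=0$. Since $S_j$ is injective on $\cU_j$, all $Z_j$ vanish, a contradiction.

\emph{Step 3.} For $\lambda>0$ and $0<\delta\le1$ put
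\[
\widehat X_j=\lambda Q_j+\delta\,(Z_j+Y_j+Y_j^H)+\delta^2W_j,\qquad
\Delta_j=Q_j+\sqrt\delta\,(R_j-N_j)+\delta N_j .
\]
We have $S_jQ_j=0$ and $S_jY_j^H=0$, so \eqref{ZY} and \eqref{W} give $\sum_jS_j\widehat X_j=0$. A blockwise computation with the projectors $Q_j$, $R_j-N_j$ and $N_j$ shows that
\[
\Delta_j^{-1}\widehat X_j\Delta_j^{-1}=\Xi_j+\sqrt\delta\,(F_j+iF_j'),\qquad
\Xi_j=\lambda Q_j+Z_j+N_jW_jN_j+N_jY_j+Y_j^HN_j,
\]
where $F_j$ and $F_j'$ are Hermitian and bounded uniformly in $\delta$. The matrix $Z_j+N_jW_jN_j$ is positive definite on $\cU_j$. We can therefore fix $\lambda$ so large that all $\Xi_j\succ0$.

Consider
\[
X_j(t)=\Delta_j\big(\Xi_j+\sqrt\delta\,F_j+\sigma tF_j'\big)\Delta_j .
\]
Fix $\sigma>0$ so small that, for all small $\delta$ and all $|t|\le2$, the Hermitian part of the middle factor lies between $\Xi_j/2$ and $2\Xi_j$. Then $\He(X_j(t))\succ0$ for $|t|\le2$, which implies (F2). At $t_0=i\sqrt\delta/\sigma$ we have $X_j(t_0)=\widehat X_j$. The identity $\sum_jS_j\widehat X_j=0$ says that $\sum_jS_j\otimes\widehat X_j^T$ annihilates $\sum_ke_k\otimes e_k$, where the $e_k$ are the unit vectors. This is (F3).

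Finally, $c\delta^2I\preceq X_j(t)\preceq CI$ on $[-1,1]$. Dividing all $X_j$ by $c\delta^2$ and taking $\delta^2=C/(c\kappa)$ gives (F1) and $|t_0|=O(\kappa^{-1/4})$.
\end{proof}

For (B) we need the following special case of the Krull--Schmidt theorem.

\begin{lemma}\label{Lrank}
Let $\cU_1,\dots,\cU_r$ be subspaces of a finite-dimensional complex space. Suppose that the identity is a sum of maps of rank at most one, each of which leaves every $\cU_j$ invariant. Then the subspaces satisfy {\rm(B)}.
\end{lemma}
\begin{proof}
We use induction on the dimension. If it is positive, one of the maps has nonzero trace. A multiple of this map is a projector $\Pi$ of rank one, and $\cU_j=\Pi\cU_j\oplus(\cU_j\cap\ker\Pi)$ for every $j$. Multiply the given maps by $I-\Pi$ on the left and restrict them to $\ker\Pi$. They then satisfy the hypothesis for the subspaces $\cU_j\cap\ker\Pi$. To the resulting basis of $\ker\Pi$ add a vector that spans the range of $\Pi$.
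\end{proof}

The next construction represents the $\cU_j$ as images of coordinate subspaces and lets this representation degenerate to a direct sum. Both devices come from representation theory \cite{AS,Rie}. We also use Rado's theorem \cite{Rad}: one can choose a vector from each of finitely many finite sets so that the chosen vectors are linearly independent if and only if the union of any $k$ of the sets has rank at least $k$.

\begin{lemma}\label{LB}
If $S$ satisfies {\rm(A)} and violates {\rm(B)}, then for all large $\kappa$ it has a $(\kappa,C\kappa^{-1/2})$-critical family whose order depends only on $S$.
\end{lemma}
\begin{proof}
\emph{Step 1: the family.} Below, $J$ ranges over the nonempty subsets of $\{1,\dots,r\}$, and $\cU_J=\bigcap_{j\in J}\cU_j$. Choose a matrix $\Phi=[u_1,\dots,u_s]$ whose columns include a basis of every $\cU_J$. It has rank $p$. Let $\cN_j\subset\CC^s$ be the span of the unit vectors $e_k$ with $u_k\in\cU_j$. Then
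\begin{equation}\label{onto}
\Phi\Big(\bigcap_{j\in J}\cN_j\Big)=\cU_J\qquad\text{for every }J .
\end{equation}
Put $\cK=\ker\Phi$ and $\cK_j=\cK\cap\cN_j$, and let $\Pi_j$ be the orthogonal projector in $\cK$ with null space $\cK_j$. Choose right inverses $\Psi_0,\Psi_1,\dots,\Psi_r$ of $\Phi$ with $\Psi_j\cU_j\subset\cN_j$ for $j\ge1$. This is possible by \eqref{onto}. The difference $\psi_j=\Psi_j-\Psi_0$ maps into $\cK$.

On the $s$-dimensional space $\CC^p\oplus\cK$, with a fixed orthonormal basis, define
\[
C_j(t)(u,v)=\big(Q_ju,\ \Pi_j(v-t\psi_ju)\big),\qquad B_j(t)=C_j(\bar t\,)^HC_j(t).
\]
Each $B_j$ is a polynomial of degree at most two with Hermitian coefficients, and $B_j(t)\succeq0$ for real $t$.

\emph{Step 2: the solves stay nonsingular.} For $t\ne0$ the map
\[
(u,v)\longmapsto\Psi_0u+v/t=\Psi_ju+(v/t-\psi_ju)
\]
is an isomorphism onto $\CC^s$ that does not depend on $j$. The image of $(u,v)$ lies in $\cN_j$ exactly when $u\in\cU_j$ and $v/t-\psi_ju\in\cK_j$, as one sees by applying $\Phi$. So the map takes $\ker C_j(t)$ onto $\cN_j$, and \eqref{onto} gives
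\begin{equation}\label{dims}
\dim\bigcap_{j\in J}\ker C_j(t)=\dim\cU_J+\dim\bigcap_{j\in J}\cK_j .
\end{equation}
Since $\ker C_j(0)=\cU_j\oplus\cK_j$, this also holds at $t=0$.

Now expand
\[
\det\Big(c_0I+\sum_jc_jB_j(t)\Big)=\sum_{a}c_0^{\,s-a_1-\dots-a_r}c_1^{a_1}\cdots c_r^{a_r}\,g_a(t).
\]
The $g_a$ are polynomials, and $g_0=1$. For real $t$, the Cauchy--Binet formula shows that $g_a(t)$ is the sum of the Gram determinants of all selections of $a_j$ rows from each $C_j(t)$. By Rado's theorem, this sum is positive if and only if
\[
\sum_{j\in J}a_j\le s-\dim\bigcap_{j\in J}\ker C_j(t)\qquad\text{for every }J.
\]
By \eqref{dims}, this condition does not depend on $t$. Hence each $g_a$ either vanishes identically or is positive at $0$. Fix $\sigma>0$ such that $\operatorname{Re}g_a(t)\ge0$ for all $a$ and all complex $|t|\le2\sigma$. For such $t$, the determinant has positive real part whenever $c_0>0$ and $c_1,\dots,c_r\ge0$. Consequently, for every $\varepsilon>0$, the family
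\begin{equation}\label{famB}
X_j(t)=I+\varepsilon^{-1}B_j(\sigma t)
\end{equation}
satisfies (F2). It satisfies (F1) with $\kappa=1+C/\varepsilon$.

\emph{Step 3: a rank drops at $t=0$.} For linear maps $Y:\CC^p\to\CC^p\oplus\cK$ put
\[
\cC(t)Y=\big(C_j(t)YR_j\big)_{j=1}^r,\qquad \cC(t)=\cC_0+t\cC_1 .
\]
We use Frobenius inner products. The map $Y_0u=(u,0)$ belongs to $\ker\cC_0$. We claim that $\cC_1Y_0$ is not in the range of $\cC_0$.

Otherwise there is $Y':\CC^p\to\cK$ with $\Pi_j(Y'-\psi_j)R_j=0$ for all $j$. Then
\[
\Psi=\Psi_0+Y'=\Psi_j+(Y'-\psi_j)
\]
is a single right inverse of $\Phi$ that maps every $\cU_j$ into $\cN_j$. In the sum $I=\Phi\Psi=\sum_ku_k(e_k^T\Psi)$, each term leaves each $\cU_j$ invariant, because either $u_k\in\cU_j$ or $e_k^T\Psi$ vanishes on $\cU_j$. Lemma~\ref{Lrank} then gives (B), a contradiction.

Choose orthonormal bases in which $\cC_0=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$, with $\Sigma$ nonsingular of order $k_0$. By the claim, the lower right block of $\cC_1$ has a nonzero entry. Bordering $\Sigma$ with its row and column gives a minor of $\cC(t)$ of order $k_0+1$ that equals $\beta t+O(t^2)$, where $\beta\ne0$.

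Put $N=ps$ and $\mathcal H(t)=\varepsilon I+\cC(t)^H\cC(t)$ for real $t$. The coefficient of $\varepsilon^{N-k}$ in $\det\mathcal H(t)$ is the sum of the squared moduli of the minors of $\cC(t)$ of order $k$. Hence, for $0<\varepsilon\le1$ and small real $t$,
\begin{equation}\label{dets}
\det\mathcal H(0)\le C\varepsilon^{N-k_0},\qquad \det\mathcal H(t)\ge c\,t^2\varepsilon^{N-k_0-1}.
\end{equation}

\emph{Step 4: the singular point.} Let $T_j=DS_j$, with $D$ from (A), and consider
\[
\mathcal M(t)Y=\sum_j\big(\varepsilon I+B_j(t)\big)YT_j .
\]
For real $t$, \eqref{sector} gives
\[
\tr\big(Z^H\mathcal M(t)Y\big)=\varepsilon\sum_j\tr(YT_jZ^H)+\sum_j\tr\big((C_j(t)YR_j)\,T_j\,(C_j(t)ZR_j)^H\big).
\]
Since $\He(T_j)\succeq\mu R_j$ and $\sum_jR_j\succ0$, this form is bounded and coercive in the norm defined by $\mathcal H(t)$, uniformly in $t$ and $\varepsilon$. So the singular values of $\mathcal H^{-1/2}\mathcal M\mathcal H^{-1/2}$ lie in a fixed interval $[c,C]$. It follows that the polynomial $f(t)=\det\mathcal M(t)$ satisfies $f(0)\ne0$ and, by \eqref{dets},
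\[
|f(t)/f(0)|\ge c\,t^2/\varepsilon\qquad\text{for small real }t.
\]
For small $\varepsilon$ this quotient is at least $2$ at a point $t_*=C\sqrt\varepsilon$. Now $f(t_*)/f(0)=\prod_z(1-t_*/z)$, where $z$ runs over the at most $2N$ zeros of $f$. Hence some zero satisfies
\[
|z|\le t_*/(2^{1/(2N)}-1)=O(\sqrt\varepsilon).
\]
The matrix of $\mathcal M(z)$ is the transpose of $(D\otimes I)\sum_jS_j\otimes(\varepsilon I+B_j(z))^T$, and $D$ is nonsingular. Thus \eqref{famB} satisfies (F3) with $t_0=z/\sigma=O(\kappa^{-1/2})$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{Tmain}
Let $S_1,\dots,S_r\in\CC^{p\times p}$ have a nonsingular sum. Then $S$ is robustly solvable if and only if each of its irreducible blocks satisfies {\rm(A)} and {\rm(B)}. More precisely:
\begin{itemize}
\item[\rm(i)] If every irreducible block satisfies both conditions, there are $\alpha>0$ and $q<1$, depending only on $S$, such that the BTS method has convergence factor at most $q$ for all SPD matrices $A_j$.
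\item[\rm(ii)] Otherwise there is $C$, depending only on $S$, with the following property. For every large $\kappa$ there are real symmetric matrices $I\preceq A_j\preceq\kappa I$ and a vector $b\ne0$ such that every procedure $\bB$ of length $n\ge1$ satisfies
\[
\rho(I-\bB\bA)\ge1-\frac{Cn}{\kappa^{1/4}},\qquad\text{and}\qquad
\|b-\bA\bB b\|\ge10^{-2}\|b\|\quad\text{if }n\le\frac{\kappa^{1/4}}{C}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{form} and Theorem~\ref{Tupper}. In case (ii), Lemma~\ref{LA} or Lemma~\ref{LB} gives a $(\kappa,C\kappa^{-1/4})$-critical family of bounded order for one irreducible block. Up to a nonzero constant, $\det\sum_jS_j\otimes X_j^T$ is the product of the corresponding determinants for the blocks. So the family is also critical for $S$, and Theorem~\ref{Tlower} applies. Letting $\kappa\to\infty$ with $n$ fixed shows that $S$ is not robustly solvable.
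\end{proof}

In (ii) the matrices and the right-hand side are chosen before the procedure. The bound therefore holds even if the parameters are optimized with full knowledge of the data. The residual bound also covers flexible Krylov methods and random choices of the scalars.

\section{Applications}\label{Sec5}

To compare systems, let $n_S(\kappa)$ be the least $n\ge1$ such that, for all real symmetric $I\preceq A_j\preceq\kappa I$, some procedure of length $n$ achieves $\rho(I-\bB\bA)\le1/2$. We put $n_S(\kappa)=\infty$ if there is no such $n$. By Theorem~\ref{Tmain}, either $n_S$ is bounded or $n_S(\kappa)=\Omega(\kappa^{1/4})$. In particular, logarithmic growth never occurs.

Suppose first that the $S_j$ are anticommuting Hermitian involutions. Then $D=\sum_jS_j$ gives $\He(DS_j)=I$ and $\|DS_j\|=\sqrt r$, and Theorem~\ref{Tupper} yields the factor $\sqrt{1-1/r}$. For \eqref{control} this is the factor $1/\sqrt2$ known from \cite{BBC}. The case $r=3$ contains the block structure of the eddy current control problem in \cite{KL}, where the matrix that multiplies $i\omega$ differs from $M$.

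For $r=2$, the Schur form of $(S_1+S_2)^{-1}S_1$ gives irreducible blocks of order one. For these, (B) is automatic, and (A) says that the nonzero coefficients lie in an open half-plane bounded by a line through the origin. Hence $(S_1,S_2)$ is robustly solvable exactly when $S_1+\lambda S_2$ is nonsingular for all $\lambda>0$. So with two matrices, unique solvability for all SPD data already implies robust solvability. The next two results show that this fails with three.

\begin{corollary}\label{Cpsd}
Let the $S_j$ be Hermitian positive semidefinite with positive definite sum. If their ranges satisfy {\rm(B)}, then $n_S$ is bounded. Otherwise $n_S(\kappa)=\Theta(\sqrt\kappa)$, and this order is attained without any solve.
\end{corollary}
\begin{proof}
Condition (A) holds with a multiple of the identity. If (B) holds, apply Lemma~\ref{Lform} and Theorem~\ref{Tupper}. If it fails, Lemma~\ref{LB} and Theorem~\ref{Tlower} give the lower bound. Neither lemma requires irreducibility. The matrix $\bA$ is Hermitian positive definite with condition number $O(\kappa)$, so the unpreconditioned Chebyshev iteration gives the upper bound.
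\end{proof}

An example is the block structure of two diffusing fields with an exchange term, as in bidomain and double porosity models:
\begin{equation}\label{exchange}
\bA=\begin{pmatrix}A_1+A_3&-A_3\\-A_3&A_2+A_3\end{pmatrix}.
\end{equation}
The ranges of the $S_j$ are three distinct lines in $\CC^2$, so $n_S(\kappa)=\Theta(\sqrt\kappa)$. An analysis with scalar symbols cannot detect this. Indeed, if the $A_j$ commute, multiply the block adjugate of \eqref{exchange} by $(A_1+A_2+A_3)\prod_{j<k}(A_j+A_k)^{-1}$. With this preconditioner the eigenvalues are $1+a_1a_2a_3/\prod_{j<k}(a_j+a_k)\in[1,9/8]$, where the $a_j$ are joint eigenvalues.

Finally, we return to \eqref{control} and insert a weight $w$, with $1/\kappa\le w<1$, in the tracking term of the cost functional. The system matrix becomes
\begin{equation}\label{weighted}
\bA_w=\begin{pmatrix}M_w&\sqrt\nu(K-i\omega M)\\ \sqrt\nu(K+i\omega M)&-M\end{pmatrix},\qquad M_w\prec M\preceq\kappa M_w,
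\end{equation}
where $M_w$ is the weighted mass matrix. Operations now refer to $A_1=M_w$, $A_2=M-M_w$ and $A_3=\sqrt\nu K$.

\begin{theorem}\label{Tweight}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] For all SPD matrices $M_w,M,K$ as in \eqref{weighted}, all $\nu>0$ and all $\omega\ge0$, some procedure of length at most $C\kappa^{1/4}$ has $\rho(I-\bB\bA_w)\le1/2$.
\item[\rm(ii)] For $\omega=0$, every $\nu>0$ and every large $\kappa$, there are such matrices for which no procedure of length less than $c\kappa^{1/4}$ achieves this.
\end{itemize}
In particular, the exponent $1/4$ in Theorem~\ref{Tmain} is best possible.
\end{theorem}
\begin{proof}
(i) Put $F=\sqrt\nu(K+i\omega M)$, $G=\sqrt\nu(K+\omega M)$, $\tau=1/(2\sqrt\kappa)$ and
\[
D=\begin{pmatrix}1&\tau(1-i)\\ \frac{1+i}2&-1\end{pmatrix},\qquad
\bP=\diag\big(M_w+\tau G,\ M+\tfrac12G\big).
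\]
Then
\[
\widetilde\bA=(D\otimes I)\bA_w=
\begin{pmatrix}M_w+\tau(1-i)F&F^H-\tau(1-i)M\\[1mm] \frac{1+i}2M_w-F&M+\frac{1+i}2F^H\end{pmatrix}.
\]
We have $\He((1-i)F)=G$ and
\[
\|G^{-1/2}FG^{-1/2}\|\le1,\qquad \|M_w^{1/2}M^{-1/2}\|\le1,\qquad \|M_w^{-1/2}M^{1/2}\|\le\sqrt\kappa .
\]
Let $\mathbf Z=\bP^{-1/2}\widetilde\bA\bP^{-1/2}$. The block diagonal part of $\He(\widetilde\bA)$ is $\bP$, and its upper right block is $\frac{1-i}2(\frac12M_w-\tau M)$. After scaling by $\bP$, this block has norm at most $1/\sqrt2$. Hence $\He(\mathbf Z)\succeq\frac14I$. The diagonal blocks of $\mathbf Z$ have norm at most $\sqrt2$, and the off-diagonal blocks have norm at most $2\kappa^{1/4}+1/\sqrt2$. Hence $\|\mathbf Z\|\le5\kappa^{1/4}$.

The matrix $\mathbf N=\bP^{-1}\widetilde\bA^H\bP^{-1}\widetilde\bA$ is similar to $\mathbf Z^H\mathbf Z$, so its eigenvalues lie in $[1/16,25\sqrt\kappa]$. A scaled Chebyshev polynomial $\chi$ of degree $O(\kappa^{1/4})$ has $\chi(0)=1$ and $|\chi|\le1/2$ on this interval. Then $\chi(\mathbf N)=I-\bB\bA_w$ for a procedure $\bB$ of length $O(\kappa^{1/4})$.

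(ii) For $\omega=0$ the coefficients are
\[
S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
S_2=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad
S_3=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and their sum is nonsingular. For $v\ne0$, the vectors $S_1v$ and $S_3v$ are linearly dependent only if $v$ is a multiple of $(1,\pm i)^T$. In that case $S_1v$ and $S_2v$ are independent. So $S$ is irreducible.

If $D=(d_{kl})$ satisfies $\He(DS_2)\succeq0$, then $d_{12}=0$. But $d_{12}$ is the $(1,1)$ entry of $DS_3$, so $\He(DS_3)\succeq I$ is impossible. Thus (A) fails. Apply Theorem~\ref{Tmain}(ii) with $\kappa-1$ in place of $\kappa$. The resulting matrices satisfy $M=A_1+A_2\preceq\kappa A_1$.

For the last assertion, note that $I\preceq A_j\preceq\kappa I$ implies $M\preceq(\kappa+1)M_w$. So (i) gives $n_S(\kappa)=O(\kappa^{1/4})$ for this tuple.
\end{proof}

Table~\ref{Tbl} collects the examples.

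\begin{table}[ht]
\centering
\caption{Worst-case number of operations over all real symmetric $I\preceq A_j\preceq\kappa I$.}\label{Tbl}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Block structure & Condition violated & $n_S(\kappa)$\\ \hline
Time-harmonic control \eqref{control} & none & $\Theta(1)$\\
Three anticommuting Hermitian involutions & none & $\Theta(1)$\\
Weighted observation \eqref{weighted}, $\omega=0$ & (A) & $\Theta(\kappa^{1/4})$\\
Two fields with exchange \eqref{exchange} & (B) & $\Theta(\kappa^{1/2})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{Sec6}

We have determined the systems $\sum_jS_j\otimes A_j$ that can be solved at a uniform rate, for all SPD data, by products with the $A_j$ and solves of the form \eqref{solve}. Whenever this is possible, a constant transformation followed by a block triangular splitting achieves it. In every other case the worst-case cost grows at least like $\kappa^{1/4}$, and a weight in the tracking term of the control problem already produces this growth.

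The matrices in the lower bounds are general SPD matrices and are not claimed to come from a finite element mesh. For a structure that fails the test, a robust method must therefore use further properties of the discretization or other operations, such as indefinite or Schur complement solves. We have not determined the exact order of $n_S(\kappa)$ for every tuple $S$.

\begin{thebibliography}{99}\small
\bibitem{AS} M. Auslander, S.O. Smal\o, Preprojective modules over Artin algebras, J. Algebra 66 (1980) 61--122.
\bibitem{BBC} Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297--317.
\bibitem{Bha} S.S. Bhattacharjee, Parameter-robust subspace correction with multiple semidefinite penalties, arXiv:2608.30265, 2026.
\bibitem{DEM} M. Derezi\'nski, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
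\bibitem{KL} M. Kolmbauer, U. Langer, A robust preconditioned MinRes solver for distributed time-periodic eddy current optimal control problems, SIAM J. Sci. Comput. 34 (2012) B785--B809.
\bibitem{KSZ} W. Krendl, V. Simoncini, W. Zulehner, Stability estimates and structural spectral properties of saddle point problems, Numer. Math. 124 (2013) 183--213.
\bibitem{MNN} K.-A. Mardal, B.F. Nielsen, M. Nordaas, Robust preconditioners for PDE-constrained optimization with limited observations, BIT 57 (2017) 405--431.
\bibitem{MW} K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of partial differential equations, Numer. Linear Algebra Appl. 18 (2011) 1--40.
\bibitem{Nem} A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.
\bibitem{PW} J.W. Pearson, A.J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 19 (2012) 816--829.
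\bibitem{Rad} R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942) 83--89.
\bibitem{Rie} C. Riedtmann, Degenerations for representations of quivers with relations, Ann. Sci. \'Ecole Norm. Sup. 19 (1986) 275--301.
\bibitem{Sal} D.K. Salkuyeh, A new iterative method for solving a class of two-by-two block complex linear systems, Calcolo 58 (2021).
\bibitem{SP} D.K. Salkuyeh, M. Pourbagher, A new block alternating splitting iteration method for solving a class of two-by-two block complex linear systems, arXiv preprint, September 2021.
\bibitem{Vol} J. Vol\v{c}i\v{c}, Stable noncommutative polynomials and their determinantal representations, SIAM J. Appl. Algebra Geom. 3 (2019) 152--171.
\bibitem{Wal} J.L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, Amer. Math. Soc. Colloq. Publ. 20, 1935.
\bibitem{ZZZ} Z. Zheng, G.-F. Zhang, M.-Z. Zhu, A block alternating splitting iteration method for a class of block two-by-two complex linear systems, J. Comput. Appl. Math. 288 (2015) 203--214.
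\bibitem{Zul} W. Zulehner, Nonstandard norms and robust estimates for saddle point problems, SIAM J. Matrix Anal. Appl. 32 (2011) 536--560.
\end{thebibliography}

\end{document}
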